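# On Replication of Concepts That Lead in Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Stability of a formal concept is computed from one dataset, but it is used as evidence that the concept would be found in other data too. We justify this use for concepts that have a sufficient lead in stability. Take two samples of equal size from an arbitrary population and fix positive integers $k$ and $r$. Call a concept of the first sample leading if its logarithmic stability exceeds the $(k+1)$th largest value by more than $r$ bits. We prove that the expected number of leading concepts missing from the second sample is at most $(2r+1)k2^{-r}$. This bound does not depend on the numbers of objects, attributes or concepts, and it is tight within a factor of $4r+2$. Except with probability $O(k)e^{-\Omega(r)}$, all leading concepts also keep their logarithmic stability up to any fixed relative error and, for independent observations, the stability of each is a lower bound on its probability of reappearing. A deterministic polynomial algorithm selects concepts that satisfy the first bound.*

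Keywords: formal concepts, stability, replication, shadows of set families.

## 1 Introduction

Suppose that an analyst reports a few concepts of a dataset, and a colleague then collects the same amount of data from the same source. Will the colleague find the reported concepts? Kuznetsov [11] proposed to judge a concept by the proportion of subsets of the data from which it can be reconstructed. This *stability* has become a standard tool for selecting concepts [12], [16]. Its definition, however, speaks only of deleting objects that have been observed. Moreover, the reported concepts are the best of possibly exponentially many, and some of those will look stable by accident.

Buzmakov, Kuznetsov and Napoli [2] found experimentally that concepts that are highly stable in one sample tend to be highly stable in other samples from the population. Related experiments are reported in [4]. We know of no theorem that gives such a guarantee for an arbitrary population. Some condition is needed, because no fixed stability threshold ensures even that a concept reappears (Section 3).

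In statistics, the closest results concern stability selection [13], [15]. Shah and Samworth [15, Theorem 1] consider items that a half-size sample selects with probability at most $\theta$. The expected number of these whose subsampling frequency reaches $\tau>1/2$ is at most $\theta/(2\tau-1)$ times the expected number of them selected by a half-size sample. For concepts the latter number can be exponentially large, and the bound does not vanish as $\tau\to1$. The idea of judging a winner by its lead over its competitors occurs in rank verification for exponential families [9] and in differentially private selection [17], [5]. We borrow this form of selection rule.

We prove that a lead in logarithmic stability is enough, whatever the size of the lattice. We assume that the two samples have equal size and are exchangeable, and that the parameters of the rule are fixed in advance. Theorem 2 shows that, with high probability, all leading concepts reappear and have nearly the same logarithmic stability. For independent, identically distributed observations it also shows that the stability of a leading concept is a lower confidence bound for its probability of reappearing.

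The proof rests on two facts about the index. The first is a shadow inequality for set families, obtained by combining the inequalities of Harris and Plünnecke. The second is that the sum of squared leave-one-out changes of logarithmic stability is at most three times its value.

## 2 Main Definitions

### 2.1 Concepts and Samples

We use the notation of [6]. In a context $(G,M,I)$, the set $A'$ consists of the attributes shared by all objects of $A\subseteq G$, and $B'$ consists of the objects having all attributes of $B\subseteq M$. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$. We identify it with its *intent* $B$, so that concepts of different contexts can be compared.

The finite attribute set $M$ is fixed. A *dataset* is a finite set $X$ of objects, each with a description $g'\subseteq M$. Different objects may have equal descriptions. The intents of $X$ are the intersections of descriptions of its objects. Since $M$ is always an intent, **$B$ ranges over proper subsets of $M$ throughout**. Such a set is not an intent of the empty dataset, and an intent remains one when objects are added.

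An *exchangeable pair of samples* consists of two random datasets $X$ and $X^*$, with $n$ objects each, such that the joint law of the $2n$ descriptions is invariant under permutations. This covers independent draws from any distribution, sampling without replacement, and splitting a fixed dataset at random into equal halves.

### 2.2 Stability and Its Sensitivity to One Object

**Definition 1.** The *stability* and the *logarithmic stability* of $B$ in $X$ are

$$\sigma_B(X)=2^{-|X|}\,|\{Y\subseteq X\mid B\text{ is an intent of }Y\}|,\qquad L_B(X)=-\log_2(1-\sigma_B(X)).$$

Both vanish if $B$ is not an intent, and always $L_B(X)\le|X|$. For a concept $(A,B)$ we have $\sigma_B(X)=2^{-|A|}|\{Y\subseteq A\mid Y'=B\}|$. This is the now standard version [12] of the integral index of [11], which omits the empty set, the singletons and $A$ from the count.

A set $B$ fails to be an intent of $Y\subseteq X$ exactly when $Y$ misses $B'\setminus m'$ for some $m\notin B$. With $\Delta_B(X)=\min_{m\notin B}|B'\setminus m'|$, this gives the known bounds [2]

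$$2^{-\Delta_B(X)}\le 1-\sigma_B(X)\le\sum_{m\notin B}2^{-|B'\setminus m'|}.\tag{1}$$

**Definition 2.** Let $L_{[k+1]}(X)$ be the $(k+1)$th largest of the numbers $L_B(X)$, counted with multiplicity, or $0$ if there are at most $k$ of them. The concept $B$ is *$(k,r)$-leading* in $X$ if

$$L_B(X)>L_{[k+1]}(X)+r.$$

**Proposition 1.** *Put $\delta_g=L_B(X)-L_B(X\setminus\{g\})$ for $g\in X$. Then*

$$0\le\delta_g\le1\qquad\text{and}\qquad\sum_{g\in X}\delta_g^2\le3L_B(X).$$

**Proof.** Let $Y$ be uniformly distributed on the subsets of $X$ of which $B$ is not an intent. This family is closed under taking subsets, so $\Pr(g\notin Y)=(1+u_g)/2$ with $0\le u_g\le1$. Counting its members that avoid $g$ gives

$$1-\sigma_B(X\setminus\{g\})=(1+u_g)(1-\sigma_B(X)).$$

Hence $\delta_g=\log_2(1+u_g)\in[0,1]$. Let $h$ be the binary entropy function. Subadditivity of entropy and Pinsker's inequality give

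$$L_B(X)=|X|-\mathrm{entropy}(Y)\ge\sum_g\Big(1-h\Big(\frac{1+u_g}2\Big)\Big)\ge\sum_g\frac{u_g^2}{2\ln2}.$$

It remains to use $\delta_g\le u_g/\ln2$ and $2/\ln2<3$. $\diamond$

This argument is a variant of the one used for combinatorial entropies in [1].

## 3 Examples

**A chain.** Let $B_1\subset\dots\subset B_t$ be distinct proper subsets of $M$. Take $2n$ objects, of which exactly $d$ have description $B_i$ for each $i$, while the rest have description $M$. In any subset $Y$ the proper intents are the $B_i$ that occur as descriptions, and $L_{B_i}(Y)$ is the number of objects with that description.

Split the objects at random into halves $X$ and $X^*$. With probability tending to $2^{-d}$ as $n\to\infty$, all $d$ objects with description $B_i$ fall into $X$, and then $B_i$ is missing from $X^*$. These events are asymptotically independent. We draw two conclusions.

- Let $t$ be much larger than $2^d$. Then $X$ very probably has concepts of stability $1-2^{-d}$. They are its most stable concepts, and none of them reappears. So no fixed threshold on stability guarantees replication.
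- Let $t=k$ and $d=r+1$. Then $L_{[k+1]}(X)=0$, and the expected number of $(k,r)$-leading concepts missing from $X^*$ tends to $k2^{-r-1}$.

**A lead in $\Delta$ alone is not enough.** The index $\Delta$ is a common substitute for $L$. Take $4t$ objects, and let $T$ consist of $2t$ of them. The attributes are the $t$-element subsets of $T$. An object $g\in T$ has attribute $m$ iff $g\in m$, and the other objects have all attributes.

Then $\Delta_\emptyset(X)=\max(|X\cap T|-t,0)$. The extent of a nonempty proper intent $B$ has between $1$ and $t$ objects in $T$. Some attribute contains all but exactly one of these objects, so $\Delta_B(X)=1$.

Under a random split, $|X\cap T|>t+t^{1/4}$ with probability tending to $1/2$. In that event $\emptyset$ has an arbitrarily large lead in $\Delta$ over all other concepts, yet it is not an intent of $X^*$.

**A fixed population.** Let the descriptions be independent draws from a fixed distribution. By (1) and the law of large numbers, $L_B(X)/n$ tends almost surely to $\min_{m\notin B}\Pr(B\subseteq g',\ m\notin g')$. Every $B$ whose limit exceeds the $(k+1)$th largest limit is therefore eventually $(k,r)$-leading, with $r$ proportional to $n$.

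## 4 Leading Concepts in a Second Sample

**Theorem 2.** *Let $(X,X^*)$ be an exchangeable pair of samples, and let $k$ and $r$ be fixed positive integers.*

*(a) The expected number of $(k,r)$-leading concepts of $X$ that are not intents of $X^*$ is at most*

$$(2r+1)\,k\,2^{-r}.$$

*(b) For $0<\eta<1$, the expected number of $(k,r)$-leading concepts $B$ of $X$ that violate*

$$1-\eta<\frac{L_B(X^*)}{L_B(X)}<\frac1{1-\eta}\tag{2}$$

*is at most $61\,k\,e^{-\eta^2r/300}$.*

*(c) Suppose that the descriptions are independent and identically distributed, and put $p_B=\Pr(B\text{ is an intent of }X^*)$. The expected number of $(k,r)$-leading concepts $B$ of $X$ with $p_B<\sigma_B(X)$ is at most $488\,k\,e^{-r/7500}$.*

Each bound also bounds the probability that there is any exception at all. For instance, take $k=100$ and $r=20$. By (a), all leading concepts reappear with probability greater than $0.996$, however large the lattice is. The chain example shows that (a) is tight within a factor of $4r+2$. The constants in (b) and (c) are not optimized.

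### 4.1 Reappearance

For a family $\mathcal A$ of $n$-element sets, the *shadow* $\partial^j\mathcal A$ consists of the sets obtained by deleting $j$ elements from a member of $\mathcal A$. We use three known results.

- *Harris's inequality* [8]. Under a product measure on the subsets of a finite set, two decreasing functions have nonnegative covariance. Hence a decreasing and an increasing function have nonpositive covariance.
- *The local LYM inequality.* On a ground set of size $2n$, the ratio $|\partial^j\mathcal A|/\binom{2n}{n-j}$ is nondecreasing in $j$.
- *Plünnecke's inequality, in the form due to Petridis* [14, Theorem 2.3]. Consider a finite directed graph with layers $V_0,\dots,V_j$, whose edges go from each layer to the next. Call it *commutative* if it and its reverse both have this property: whenever $u\to v$ and $v\to w_i$ for distinct $w_1,\dots,w_t$, there are distinct $v_1,\dots,v_t$ with $u\to v_i\to w_i$. Let $1\le r\le j$ and $\kappa=|V_r|/|V_0|$. If the graph is commutative and every $Z\subseteq V_0$ reaches at least $\kappa|Z|$ vertices of $V_r$, then $|V_j|\le\kappa^{j/r}|V_0|$.

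**Lemma 3.** *Let $|\Omega|=2n$ and $1\le r\le n$. Let $\mathcal D\subseteq2^\Omega$ be closed under taking subsets, and put $\varepsilon(Y)=2^{-|Y|}|\mathcal D\cap2^Y|$. Let $\mathcal A$ be a family of $n$-element sets $X\subseteq\Omega$, each satisfying $\Omega\setminus X\in\mathcal D$ and $\varepsilon(X)\le2^{-r}$. Then*

$$\frac{|\mathcal A|}{\binom{2n}n}\le\frac{2r+1}{2^r}\cdot\frac{|\partial^r\mathcal A|}{\binom{2n}{n-r}}.$$

Any two members $X_1,X_2$ of such a family share at least $r$ elements, because $X_1\setminus X_2\in\mathcal D$. Katona's theorem [10] therefore gives $|\partial^r\mathcal A|\ge|\mathcal A|$. The lemma draws an exponential gain from its stronger hypothesis.

**Proof.** Assume $\mathcal A\ne\emptyset$. Choose a nonempty $\mathcal A_0\subseteq\mathcal A$ that minimizes $\kappa=|\partial^r\mathcal A_0|/|\mathcal A_0|$, and put

$$a_j=\frac{|\partial^j\mathcal A_0|}{|\mathcal A_0|},\qquad x=2^{-r}\kappa\,\frac{\binom{2n}n}{\binom{2n}{n-r}}.$$

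Since $|\partial^r\mathcal A|\ge\kappa|\mathcal A|$, it suffices to prove $x\ge1/(2r+1)$.

*Step 1: the shadows are large in total.* Let $Y$ contain each element of $\Omega$ independently with probability $2/3$. Then $\Omega\setminus Y$ has the same distribution as a uniformly random subset of $Y$. If $v(Y)$ is the indicator of $\Omega\setminus Y\in\mathcal D$, it follows that $\mathbb Ev=\mathbb E\varepsilon$.

Let $w(Y)$ indicate that $Y$ is contained in a member of $\mathcal A_0$. The function $v$ is increasing, while $\varepsilon$ and $w$ are decreasing. Two applications of Harris's inequality give

$$\mathbb E[wv]\le\mathbb Ew\,\mathbb Ev=\mathbb Ew\,\mathbb E\varepsilon\le\mathbb E[w\varepsilon].$$

The probability of a set $Y$ is proportional to $2^{|Y|}$, and $wv=1$ on $\mathcal A_0$. On $\partial^j\mathcal A_0$ we have $\varepsilon\le\min(2^{j-r},1)$, since deleting an element at most doubles $\varepsilon$. Consequently

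$$1\le2^{-r}\sum_{j=0}^{r-1}a_j+\sum_{j=r}^n2^{-j}a_j.\tag{3}$$

*Step 2: the $r$th shadow controls the others.* For $j\le r$, the local LYM inequality gives

$$a_j\le\kappa\binom{2n}{n-j}\Big/\binom{2n}{n-r}\le2^rx.$$

For $j\ge r$, consider the graph with layers $\partial^0\mathcal A_0,\dots,\partial^j\mathcal A_0$ in which an edge deletes one element. It is commutative because two successive deletions can be interchanged. Indeed, if $v=u\setminus\{a\}$ and $w_i=v\setminus\{b_i\}$, take $v_i=u\setminus\{b_i\}$. In the reverse direction, if $w=v\setminus\{a\}$ and $u_i=v\cup\{b_i\}$, take $v_i=u_i\setminus\{a\}$. By the minimality of $\kappa$, Petridis's theorem applies and gives

$$a_j\le\kappa^{j/r}\le2^jx^{j/r}.$$

*Step 3: comparison.* If $x\ge1/e$, then $x>1/3\ge1/(2r+1)$. Otherwise, inserting these bounds in (3) gives

$$1\le rx+\frac{x}{1-x^{1/r}}\le rx+\frac{x}{1-e^{-1/r}}\le(2r+1)x,$$

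where we used $1-e^{-1/r}\ge1/(r+1)$. $\diamond$

**Lemma 4.** *Let $S$ assign to every dataset $Y$ a family $S(Y)$ of at most $k$ attribute sets, depending only on the multiset of descriptions in $Y$. For an exchangeable pair $(X,X^*)$, consider the sets $B$ such that*

- *$L_B(X)\ge r$;*
- *$B\in S(Y)$ for all $Y\subseteq X$ with $|Y|=n-r$;*
- *$B$ is not an intent of $X^*$.*

*Their expected number is at most $(2r+1)k2^{-r}$.*

**Proof.** We may assume $r\le n$, as $L_B(X)\le n$. By exchangeability, we may fix the set $\Omega$ of all $2n$ objects and let $X$ be a uniformly random $n$-element subset, with $X^*=\Omega\setminus X$.

Let $\mathcal A_B$ consist of the $X$ for which $B$ has the three properties. Let $\mathcal D$ consist of the subsets of $\Omega$ of which $B$ is not an intent. Then $\varepsilon=1-\sigma_B$, and Lemma 3 applies to $\mathcal A_B$. If $Y\in\partial^r\mathcal A_B$, then $B\in S(Y)$, so each $Y$ lies in at most $k$ of these shadows. Therefore

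$$\sum_B\frac{|\mathcal A_B|}{\binom{2n}n}\le\frac{2r+1}{2^r}\sum_B\frac{|\partial^r\mathcal A_B|}{\binom{2n}{n-r}}\le\frac{(2r+1)k}{2^r}.\qquad\diamond$$

**Proof of Theorem 2(a).** Take $S(Y)=\{B\mid L_B(Y)>L_{[k+1]}(Y)\}$, which has at most $k$ members. Let $B$ be leading in $X$, so that in particular $L_B(X)>r$. If $Y$ is obtained from $X$ by deleting $r$ objects, Proposition 1 gives

$$L_B(Y)\ge L_B(X)-r>L_{[k+1]}(X)\ge L_{[k+1]}(Y).$$

Thus $B\in S(Y)$, and Lemma 4 applies. $\diamond$

### 4.2 Reproduction of Logarithmic Stability

Pair the $i$th object of $X$ with the $i$th object of $X^*$. Swapping the members of each pair according to independent fair bits $\xi_1,\dots,\xi_n$ preserves the law of $(X,X^*)$. It therefore suffices to prove (b) when the pairs are fixed and only the bits are random. We assume this throughout the subsection.

For a quantity $H$ computed from the two samples, let $H_i$ be its value after deleting the $i$th pair. It does not depend on $\xi_i$. Write $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef$.

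Gross's logarithmic Sobolev inequality [7] states that $\operatorname{Ent}H^2\le2\sum_i\mathbb E\operatorname{Var}_iH$, where $\operatorname{Var}_i$ is the variance over $\xi_i$ with the other bits fixed. A variance is at most the mean squared distance from any constant, so

$$\operatorname{Ent}H^2\le2\,\mathbb E\sum_i(H-H_i)^2.\tag{4}$$

**Lemma 5.** *Fix $B$, and let $(P,Q)$ be the pair $(L_B(X),L_B(X^*))$ in either order. For $\ell>0$ and $0<\eta<1$,*

$$\Pr\big(P>\ell,\ Q<(1-\eta/2)P\big)\le e^{-\eta^2\ell/128}.$$

**Proof.** We use the Herbst argument (see [1]). Let $|t|\le1/4$ and $H=e^{tP/2}$. As $0\le P-P_i\le1$, we have $|H-H_i|\le\frac12|t|e^{1/8}(P-P_i)H$. By (4) and Proposition 1,

$$\operatorname{Ent}e^{tP}\le\tfrac32e^{1/4}t^2\,\mathbb E[Pe^{tP}]\le2t^2\,\mathbb E[Pe^{tP}].$$

For $\Psi(t)=\ln\mathbb Ee^{tP}$ this reads $t\Psi'-\Psi\le2t^2\Psi'$. Thus $(1/t-2)\Psi(t)$ is nonincreasing. Its limit at $0$ is $\mathbb EP$, so for either sign of $t$,

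$$\Psi(t)\le\frac{t\,\mathbb EP}{1-2t}.$$

Put $b=\eta/32$ and $a=b/(1+8b)$. The variables $P$ and $Q$ have the same law. By the Cauchy–Schwarz inequality,

$$\ln\mathbb Ee^{aP-bQ}\le\frac{\Psi(2a)+\Psi(-2b)}2\le\Big(\frac a{1-4a}-\frac b{1+4b}\Big)\mathbb EP=0.$$

Since $a\ge b(1-\eta/4)$, the event in the lemma implies $aP-bQ>b\eta\ell/4=\eta^2\ell/128$. Markov's inequality completes the proof. $\diamond$

Summing this estimate over all $B$ would bring in the number of attribute sets. To avoid that, we bound the probability that $B$ wins by a wide margin and violates (2) by a small multiple of the probability that $B$ wins at all.

**Lemma 6.** *Let $\mathcal G$ be a fixed family of proper subsets of $M$. For $B\in\mathcal G$, let $s_B$ be the maximum of $L_C(X)$ over $C\in\mathcal G\setminus\{B\}$, or $0$ if there is no such $C$. The expected number of $B\in\mathcal G$ that satisfy $L_B(X)>s_B+r$ and violate (2) is at most $3e^{2-\eta^2r/300}$.*

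**Proof.** Fix $B\in\mathcal G$, an order $(P,Q)$ as in Lemma 5, and a scale $\ell\in\{r/2,r,2r,4r,\dots\}$. Write $s=s_B$ and define

$$F=\min\big\{L_B(X)-s,\ \ (1-\eta/2)P-Q,\ \ P-\ell,\ \ 5\ell-P\big\}.$$

By Lemma 5, $\Pr(F>0)\le e^{-\eta^2\ell/128}$.

Applying Proposition 1 to a set $C$ that attains $s$, we obtain $0\le s-s_i\le1$ and $\sum_i(s-s_i)^2\le3s$. Inspection of the four terms of $F$ shows that

$$|F-F_i|\le\max\{P-P_i,\ Q-Q_i,\ s-s_i\}\le1.$$

If $F>0$, then $Q<P<5\ell$ and $s<L_B(X)\le P$. On this event, therefore,

$$\sum_i(F-F_i)^2\le3(P+Q+s)\le45\ell.$$

Let $y\ge0$, put $d=299/\eta$, and let $H=\min\{d,\max\{F-y-1,0\}\}$. If $F\le y$, then $H=H_i=0$ for every $i$. Also $|H-H_i|\le|F-F_i|$ always. So (4) gives

$$\operatorname{Ent}H^2\le90\,\ell\,\Pr(F>y).$$

On the other hand, $H$ vanishes outside $\{F>0\}$. If $H$ is not identically zero, Jensen's inequality gives

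$$\operatorname{Ent}H^2\ge\mathbb E[H^2]\,\ln\frac1{\Pr(H\ne0)}\ge d^2\,\Pr(F>y+1+d)\,\frac{\eta^2\ell}{128}.$$

The scale $\ell$ cancels. Since $90\cdot128/299^2<e^{-2}$ and $1+d\le300/\eta$, we obtain

$$\Pr(F>y+300/\eta)\le e^{-2}\,\Pr(F>y).$$

This also holds when $H$ is identically zero. Iterating from $y=0$ yields

$$\Pr(F>\eta r/2)\le e^{2-\eta^2r/300}\,\Pr(F>0).\tag{5}$$

Now suppose that $L_B(X)>s_B+r$ and that $B$ violates (2). Choose the order so that $Q\le(1-\eta)P$. Then $P>r$, and some scale satisfies $2\ell<P\le4\ell$. For this choice, all four terms of $F$ exceed $\eta r/2$.

It remains to sum (5) over all sets $B$, orders and scales. At any outcome, $F>0$ is possible for at most one $B$, since it requires $L_B(X)>s_B$. For that $B$ it is possible for at most one order, and for at most three scales, since it requires $P/5<\ell<P$. Hence the probabilities $\Pr(F>0)$ sum to at most $3$. $\diamond$

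**Proof of Theorem 2(b).** Place each proper subset of $M$ in one of $k$ groups, uniformly and independently of everything else. If $B$ is leading, at most $k-1$ other sets have logarithmic stability above $L_{[k+1]}(X)$. With probability at least $(1-1/k)^{k-1}\ge1/e$, none of them is in the group of $B$ (for $k=1$ this is certain). In that case $L_B(X)>s_B+r$ within the group.

Applying Lemma 6 to each group, we bound the required expectation by

$$e\cdot k\cdot3e^{2-\eta^2r/300}\le61\,k\,e^{-\eta^2r/300}.\qquad\diamond$$

### 4.3 Stability as a Confidence Bound

We return to the original probability space.

**Lemma 7.** *If the objects $x_1,\dots,x_n$ of $X$ are independent and identically distributed, then $1-p_B\le\exp(-\mathbb EL_B(X))$ for every fixed $B$.*

**Proof.** Assume $p_B<1$, and put $c=1/\ln2>1$. Given $X$, keep a uniformly random subset of $\{x_1,\dots,x_j\}$ together with all of $x_{j+1},\dots,x_n$. Let $f_j$ be the probability that $B$ is not an intent of the result, and put

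$$U_j=\mathbb E[f_j^{\,c}\mid x_1,\dots,x_j].$$

Then $U_0=1-p_B$ and $U_n=(1-\sigma_B(X))^c=e^{-L_B(X)}$. We show by induction that $U_j>0$ and $\mathbb E\ln U_j\ge\mathbb E\ln U_{j-1}$, which proves the lemma.

Let $\varphi$ be $f_{j-1}$ computed with $x_j$ omitted. It does not depend on $x_j$. We have $f_{j-1}=t\varphi$ for some random $t\in[0,1]$, and $f_j=\varphi(1+t)/2$. Since $(1+t)/2\ge2^{t-1}\ge2^{t^c-1}$,

$$f_j^{\,c}\ge\varphi^c\,e^{t^c-1}.$$

Put

$$Z=\mathbb E[\varphi^c\mid x_1,\dots,x_{j-1}]\ge U_{j-1}>0,\qquad\tau=\frac1Z\,\mathbb E[\varphi^ct^c\mid x_1,\dots,x_j].$$

Jensen's inequality with weights $\varphi^c/Z$ gives $U_j\ge Ze^{\tau-1}>0$. The mean of $\tau$ over $x_j$ is $U_{j-1}/Z$. Using $z-1\ge\ln z$, we conclude that

$$\mathbb E[\ln U_j\mid x_1,\dots,x_{j-1}]\ge\ln Z+\frac{U_{j-1}}Z-1\ge\ln U_{j-1}.\qquad\diamond$$

**Proof of Theorem 2(c).** Condition on $X$, and let $B$ be leading with $p_B<\sigma_B(X)$. By Lemma 7, $\mathbb EL_B(X^*)<(\ln2)L_B(X)$. As $X^*$ is independent of $X$, Markov's inequality gives

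$$\Pr\Big(L_B(X^*)\le\tfrac45L_B(X)\ \Big|\ X\Big)\ge1-\tfrac54\ln2>\tfrac18.$$

So the expectation in (c) is at most eight times the expectation in (b) with $\eta=1/5$. $\diamond$

## 5 Algorithmic Complexity of Selecting Concepts That Reappear

Computing stability is #P-hard [11]. Lemma 4, however, needs only a lower bound on $L_B$, which (1) supplies, and a short list of candidates. We obtain the list by the projection method of [3].

Let $M=\{m_1,\dots,m_p\}$ and $M_i=\{m_1,\dots,m_i\}$, with $M_0=\emptyset$. For $B\subsetneq M_i$ put

$$\Delta^i_B=\min_{m\in M_i\setminus B}|B'\setminus m'|.$$

Let $\theta(X)$ be the maximum, over $i$, of the $(k+1)$th largest of the numbers $\Delta_B^i$. As before, the $(k+1)$th largest of at most $k$ numbers is $0$.

**Algorithm** `Replicating Concepts`
**Input:** a dataset $X$ and positive integers $k$, $r$.
**Output:** at most $k$ intents of $X$.
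**Initialization:** $S:=\emptyset$, $\theta:=0$.

1. **for** $i=1,\dots,p$ **do** lines 2–4
2. $\quad\mathcal C:=\{M_{i-1}\}\cup S\cup\{B\cup\{m_i\}\mid B\in S\}$
3. $\quad\theta:=\max\{\theta,\ \text{the }(k+1)\text{th largest }\Delta^i_B\text{ over }B\in\mathcal C\}$
4. $\quad S:=\{B\in\mathcal C\mid\Delta^i_B>\theta\}$
5. **return** those $B\in S$ with $\Delta_B^p>\theta+r$ and $\sum_{m\notin B}2^{-|B'\setminus m'|}\le2^{-r}$

**Theorem 8.** *On a dataset with $n$ objects, the algorithm uses $O(kn|M|^2)$ operations. It returns exactly the sets $B$ with*

$$\Delta_B(X)>\theta(X)+r\qquad\text{and}\qquad\sum_{m\notin B}2^{-|B'\setminus m'|}\le2^{-r}.$$

*If $(X,X^*)$ is an exchangeable pair, and $k$, $r$ and the order of the attributes are fixed in advance, then the expected number of returned sets that are not intents of $X^*$ is at most $(2r+1)k2^{-r}$.*

**Proof.** We claim that after round $i$ the variable $\theta$ is the maximum defining $\theta(X)$, taken over the first $i$ projections, and that $S=\{B\subsetneq M_i\mid\Delta^i_B>\theta\}$.

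Assume this for $i-1$, and let $\Delta_B^i$ exceed the old value of $\theta$. Either $B=M_{i-1}$, or $B\cap M_{i-1}$ is a proper subset of $M_{i-1}$ and $\Delta^{i-1}_{B\cap M_{i-1}}\ge\Delta^i_B$. In both cases $B\in\mathcal C$. Lines 3 and 4 thus act as if $\mathcal C$ contained all proper subsets of $M_i$. This proves the claim and the description of the output.

We have $|S|\le k$ and $|\mathcal C|\le2k+1$ in every round. Each $\Delta^i_B$, and each sum in line 5, costs $O(n|M|)$ operations. This gives the time bound.

Let $S(Y)$ be the final value of $S$ on input $Y$. Each $\Delta^i_B$ is nondecreasing in the dataset and drops by at most one when an object is deleted. Suppose that $B$ is returned on input $X$, and that $Y$ is obtained from $X$ by deleting $r$ objects. Then

$$\Delta_B(Y)\ge\Delta_B(X)-r>\theta(X)\ge\theta(Y),$$

so $B\in S(Y)$. Also $L_B(X)\ge r$ by (1). Lemma 4 completes the proof. $\diamond$

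The returned family need not coincide with the family of leading concepts, since the algorithm measures the lead by $\Delta$ and $\theta$ and checks stability separately.

## 6 Conclusion

For exchangeable samples of equal size, a lead of $\log_2(k/\alpha)+\log_2\log_2(k/\alpha)+O(1)$ bits over the $(k+1)$th most stable concept guarantees reappearance with confidence $1-\alpha$, for $\alpha\le1/2$. For fixed relative error, a lead of $O(\log(k/\alpha))$ bits also guarantees that logarithmic stability is reproduced. This proves, for leading concepts, the regularity observed in [2]. With independent observations, a lead of the same order makes stability a lower confidence bound for the probability of reappearance.

The proof of Theorem 2 uses only that there are finitely many patterns, that each is absent from the empty dataset, and that each persists when objects are added. It therefore applies also to the free, non-derivable and totally shattered itemsets of [16], apart from any that are already present in the empty dataset. For concept-based hypotheses it applies to the positive context, and says nothing about new negative examples.

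We have not determined whether the factor $2r+1$ can be replaced by a constant, nor the best exponents in parts (b) and (c).
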